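\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Unique continuation for the Schr\"odinger equation with unbounded potentials on some compact manifolds of dimension 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On $S^2\times S^1$, unique continuation from a slab $S^2\times I$ holds for the Schr\"odinger equation with bounded potentials. We prove that, unless the slab is dense, it fails for complex potentials in $L^\infty_tL^p_x$, for every finite $p$. The only unbounded coefficient in our example is real, independent of time and at most logarithmically singular. This answers a question of C.~Laurent: his unique continuation assumption in $H^1$ is strictly stronger than the smooth one. On the hypersurface $X_1^2+X_2^2+X_3^2+X_4^m=1$, $m$ even, we find the exact threshold for potentials dominated by a time independent $L^p$ function, $p\geq3$: unique continuation from $\{X_4<0\}$ holds if and only if $m\leq 8p-6$. For a slab of the cubic torus $\T^3$, the case left open by Laurent, we prove that it holds for potentials in $L^\infty_tL^2_x$. None of these open sets satisfies the geometric control condition.
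\end{abstract}

{\bf Key words.} Unique continuation, Schr\"odinger equation, Carleman estimates, weak pseudoconvexity, spherical harmonics

\vspace{0.2cm}{\bf AMS subject classifications.} 35B60, 35Q41, 93B05, 93B07

\tableofcontents

\section*{Introduction}

This article deals with unique continuation for the linear Schr\"odinger equation on a compact Riemannian manifold $M$ of dimension $3$. Given an open set $\omega\subset M$, we ask whether the system
\begin{equation}\label{sys}
\left\{
\begin{array}{rcll}
i\partial_tu+\Delta u+b_1u+b_2\overline u&=&0&\text{on }[0,T]\times M\\
u&=&0&\text{on }[0,T]\times\omega
\end{array}\right.
\end{equation}
forces $u=0$. This property is a hypothesis of the control and stabilization theorems for the nonlinear Schr\"odinger equation of B.~Dehman, P.~G\'erard and G.~Lebeau \cite{DGL} on surfaces and of C.~Laurent \cite{L} in dimension $3$.

Two versions of it appear in \cite{L}. For stabilization, one may take $u$, $b_1$, $b_2$ smooth; this is Assumption~2 there. For control near a trajectory of finite energy, $u$ belongs to $C([0,T],H^1)$ and the potentials to $L^\infty([0,T],L^3)$; this is Assumption~4. Laurent asks whether the second version is really stronger than the first. He points to a slab of the cubic torus, for which his Carleman estimates give Assumption~2 but not Assumption~4. We show that Assumption~4 is strictly stronger, although it does hold for that slab.

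For $2\leq p\leq\infty$, we consider the following properties of $(M,\omega)$.
\begin{itemize}
\item[$(U_p)$] For all $T>0$ and $b_1,b_2\in L^\infty([0,T],L^p(M))$, every solution $u\in C([0,T],H^1)$ of (\ref{sys}) is zero.
\item[$(U_p^*)$] The same holds whenever $|b_1|+|b_2|\leq V$ for some time independent $V\in L^p(M)$.
\end{itemize}
Thus $(U_3)$ is Assumption~4, and $(U_p)\Rightarrow(U_p^*)\Rightarrow(U_\infty)\Rightarrow$ Assumption~2. Our counterexamples solve
\begin{equation}\label{cex}
\left\{
\begin{array}{l}
i\partial_tu+\Delta u-V_0u+b_1u+b_2\overline u=0\quad\text{on }\R\times M\\
u=0\ \text{ on }\R\times\omega,\qquad u(t)\not\equiv0\ \text{ for every }t\in\R,
\end{array}\right.
\end{equation}
where $V_0$ is real and independent of time, and $u,b_1,b_2$ belong to the space $C^\infty_b(\R\times M)$ of complex functions whose derivatives of all orders are bounded.

\begin{theorem}\label{thmS}
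Let $M=S^2\times S^1$ and $\omega=S^2\times I$, where $I$ is a nonempty open interval with $\overline I\neq S^1$.

(i) Property $(U_\infty)$ holds.

(ii) Properties $(U_p)$ and $(U_p^*)$ fail for every $p<\infty$. More precisely, (\ref{cex}) holds for some $u,b_1,b_2\in C_b^\infty(\R\times M)$ and some real $V_0$ such that
$$|V_0(x,y)|\leq C\Big(\log\frac2{|x_3|}\Big)^8,\qquad x=(x_1,x_2,x_3)\in S^2,\ y\in S^1.$$
For given $p<\infty$ and $k$, the norms $\|V_0\|_{L^p}$ and $\|b_i\|_{C^k}$ can be made arbitrarily small.
\end{theorem}

The pair $(M,\omega)$ is one of those of \cite[Theorem 0.4]{L}, and the free equation is exactly controllable from $\omega$. Part (i) is not new in substance. It is a case of the Carleman estimates with weakly pseudoconvex weight of A.~Mercado, A.~Osses and L.~Rosier \cite{MOR}, in their Riemannian form \cite[Appendix B]{L}. These estimates absorb bounded potentials, whereas strongly pseudoconvex weights absorb potentials in $L^\infty L^3$. Part (ii) shows that no other method can close this gap, even partly, in the scale of Lebesgue spaces.

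Between strong and weak pseudoconvexity lies the case where convexity degenerates to finite order. For an even integer $m\geq2$, consider the convex analytic hypersurface
$$M_m=\{X\in\R^4:\ X_1^2+X_2^2+X_3^2+X_4^m=1\}$$
with the induced metric.

\begin{theorem}\label{thmM}
Let $M=M_m$, $\omega=\{X_4<0\}$ and $3\leq p<\infty$. Then $(U_p^*)$ holds if and only if
$$m\leq 8p-6.$$
If $m>8p-6$, then (\ref{cex}) holds for some $u,b_1,b_2\in C^\infty_b(\R\times M)$ and some real $V_0\in L^p(M)$.
\end{theorem}

In particular, Assumption~2 holds for every $m$, and Assumption~4 fails for $m\geq20$. Our last result settles the example of \cite{L}, which is the same as the one below up to scaling.

\begin{theorem}\label{thmT}
Let $M=\T^3=(\R/2\pi\Z)^3$ and $\omega=\T^2\times I$, where $I$ is a nonempty open interval. Then $(U_2)$ holds, and hence so does $(U_3)$.
\end{theorem}

Theorems \ref{thmS} and \ref{thmT} concern the same linear weight on two product manifolds. The admissible potentials therefore depend on the cross section, and not only on the convexity of the weight.

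Let us compare with earlier work. In Euclidean space, unique continuation from a half space holds for unbounded potentials, for instance in $L^{5/2}(\R\times\R^3)$, by results of C.~Kenig and C.~Sogge \cite{KS}; see also A.~Ionescu and C.~Kenig \cite{IK}. Theorem \ref{thmS} rules out any analogue on $S^2\times\R$. The counterexamples that we know of are of two kinds. In the first kind, the potential is too singular for the scaling, as in the stationary examples of H.~Koch and D.~Tataru \cite{KT}, where $p<3/2$ in dimension $3$. In the second kind, uniqueness already fails for smooth potentials. This is so in the local examples of R.~Lascar and C.~Zuily \cite{LZ} and in the recent global ones of S.~Filippas, C.~Laurent and M.~L\'eautaud \cite{FLL2}, who show that geometric control does not imply unique continuation. Neither kind can separate Assumptions~2 and~4. On the positive side, no convexity is needed for bounded potentials that are Gevrey~$2$ in time \cite{FLL1}, and C.~Loyola \cite{Lo} has proved unique continuation for the cubic equation itself under geometric control.

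Some questions remain open. Our sets $\omega$ miss some closed geodesics, and we do not know whether Assumptions~2 and~4 are equivalent under geometric control. On $M_m$, we determine the threshold only for $(U_p^*)$; for $(U_p)$ with $p\geq3$, we obtain failure if $p<(m+6)/8$ and validity if $p>(m+3)/2$ (Remark \ref{remUp}). Finally, our potentials are not claimed to come from a nonlinear trajectory.

The counterexamples follow the classical scheme of A.~Pli\'s \cite{Pl} (see also \cite[Section 13.6]{Ho}), in which modes of increasing frequency are placed in thinner and thinner layers. Here the modes are concentrated like the harmonics $(x_1+ix_2)^n$, which were used for other purposes in \cite{BGT} and \cite{L}. A mode must grow like $e^{\lambda y}$ and then decay like $e^{-\lambda y}$. This turn requires a potential of size $\lambda^2$. We show that it can be confined to the band $|x_3|\leq n^{-1/2}$, so that its $L^p$ norm is small. The other harmonics that it excites are negligible outside the turn, because of the spectral gaps of $S^2$. We also add a very small zonal harmonic, so that each mode dominates its neighbours on the whole sphere, and not only near the equator, where they are cut off.

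Sections \ref{secsph} to \ref{seccex} contain this construction, and Sections \ref{seccarl} and \ref{secuniq} the positive results. We write $L=i\partial_t+\Delta$. The letters $c,C,C_k$ denote positive constants which may vary from line to line. We write $A\lesssim B$ for $A\leq CB$, and $A\approx B$ for $A\lesssim B\lesssim A$. A norm without index is an $L^2$ norm.

\section{Some properties of spherical harmonics}\label{secsph}

On $S^2$, we set $w=x_1+ix_2=|w|e^{i\theta}$ and $z=x_3$. Let $\Pi_l$ be the orthogonal projector on the spherical harmonics of degree $l$, whose eigenvalue is $\mu_l=l(l+1)$. We recall the estimates (see C.~Sogge \cite{So})
\begin{equation}\label{sogge}
\|\Pi_lS\|_{L^\infty}\lesssim(1+l)^{1/2}\|\Pi_lS\|,\qquad \|\Pi_lS\|_{L^6}\lesssim(1+l)^{1/6}\|\Pi_lS\|.
\end{equation}
Let $\sigma(s)=\exp(-1/(1-s^2))$ for $|s|<1$ and $\sigma(s)=0$ otherwise. It satisfies the Gevrey bounds $|\sigma^{(k)}|\leq C^{k+1}(k!)^2$. For a large even integer $n$, we define
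$$S^0=\sigma(\sqrt n\,z)\,w^n,\qquad S^1=\sigma(nz).$$
Both functions are supported in $\{|z|\leq n^{-1/2}\}$. Their Sobolev norms grow polynomially in $n$, so that for every $k$
\begin{equation}\label{rapid}
\sum_l(1+l)^k\big(\|\Pi_lS^0\|_{C^k}+\|\Pi_lS^1\|_{C^k}\big)\leq C_kn^{C_k}.
\end{equation}
Each $\Pi_lS^0$ is the product of $e^{in\theta}$ and a real function of $z$.

\begin{lemma}\label{lemY}
We have $\Pi_nS^0=c_0w^n$ with $c_0\approx1$. For every $\eta>0$, the function $Y=\Pi_n(S^0+\eta S^1)$ satisfies $|Y|+|\nabla Y|\geq c\,\eta/n$ on $S^2$.
\end{lemma}

\begin{proof}
Let $Z_n$ be the Legendre polynomial of degree $n$. Since $\Pi_n$ commutes with the rotations around the $x_3$ axis, $\Pi_nS^0=c_0w^n$ and $\Pi_nS^1=c_1Z_n(z)$, where
$$c_0=\frac{\int_{-1}^1\sigma(\sqrt n z)(1-z^2)^ndz}{\int_{-1}^1(1-z^2)^ndz}\approx1,\qquad c_1=\Big(n+\frac12\Big)\int_{-1}^1\sigma(nz)Z_n(z)\,dz.$$
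As $n$ is even, $Z_n'(0)=0$ and $|Z_n(0)|=2^{-n}\binom n{n/2}\approx n^{-1/2}$. The equation $((1-z^2)Z_n')'+\mu_nZ_n=0$ shows that $Z_n(s/n)/Z_n(0)$ tends to $\cos s$ uniformly on $[-1,1]$. Hence $|c_1|\approx n^{-1/2}$.

By the same equation, the derivative of $Z_n^2+(1-z^2)(Z_n')^2/\mu_n$ is $2z(Z_n')^2/\mu_n$. This quantity is therefore minimal at $z=0$, which gives $|Z_n|+|\nabla Z_n|\geq cn^{-1/2}$ on $S^2$.

The component of $\nabla Y$ along the parallels has modulus $c_0n|w|^{n-1}$, while $|\nabla w^n|\leq\sqrt2\,n|w|^{n-1}$. Thus $c_0(|w^n|+|\nabla w^n|)\leq3|\nabla Y|$. Since $\eta c_1Z_n=Y-c_0w^n$, we get
$\eta|c_1|(|Z_n|+|\nabla Z_n|)\leq4(|Y|+|\nabla Y|)$.
\end{proof}

\section{Solutions localized in a layer}

\subsection{Geometry and parameters}\label{secpar}

We work on $S^2\times]-y_0,y_0[$ with a metric $dy^2+f(y)^2g_{S^2}$, where $f$ is analytic and $f(0)=1$. With $W=f^{-2}$, we have
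\begin{equation}\label{conj}
f\Delta(f^{-1}q)=\partial_y^2q+W\Delta_{S^2}\,q-(f''/f)\,q .
\end{equation}
On $S^2\times S^1$, $f=1$. On $M_m$, we take for $y$ the signed distance to $\{X_4=0\}$. Then $X_4=y+O(y^2)$ is an analytic function of $y$ and $W=(1-X_4^m)^{-1}$. Hence
\begin{equation}\label{Wm}
W=1+O(|y|^m)\ \text{ near $0$ in }\C,\qquad W'(y)\approx y^{m-1}\ \text{ for small }y>0.
\end{equation}
Until the end of Section \ref{seccex} we assume $m\geq20$, which follows from $m>8p-6$ and $p\geq3$.

Let $a>0$ be small; it will be the centre of the layer. Let $n$ be the smallest even integer such that
$$n\geq e^{1/a}\ \text{ on }S^2\times S^1,\qquad n\geq a^{-(m+2)/2}\ \text{ on }M_m.$$
We set
$$\lambda=\frac{(\log n)^3}a,\qquad E=\mu_n-\lambda^2,\qquad\eta=e^{-(\log n)^{3/2}},\qquad Q_l=E-\mu_lW-f''/f.$$
All constants below are independent of $a$ and $l$. In both cases $n\geq a^{-11}$, so that $\lambda\leq n^{1/10}$ for $a$ small. For $l\neq n$, let $d_l=|\mu_n-\mu_l|=|n-l|(n+l+1)\geq n$. On the complex disc $|y|\leq3a$, we have $\mu_n|W-1|\lesssim a^{-2}$ and $Q_l=Q_n+(\mu_n-\mu_l)W$. On this disc, as $a\to0$,
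\begin{equation}\label{Q}
Q_n=-\lambda^2+O(a^{-2}),\qquad Q_l=(\mu_n-\mu_l)(1+o(1))\ \text{ uniformly in }l\neq n.
\end{equation}

\subsection{The equation in the normal variable}

Let $\zeta(y)=\lambda^2\sigma(\lambda(y-a))$. We define the real function $\gamma_l$ by
\begin{equation}\label{ode}
\gamma_l''+Q_l\gamma_l=-\zeta\quad\text{on }[0,2a].
\end{equation}
If $l\geq n$, then $Q_l<0$ and we impose $\gamma_l(0)=\gamma_l(2a)=0$. If $l<n$, then $Q_l>0$ and we impose $\gamma_l(0)=\gamma_l'(0)=0$.

\begin{lemma}\label{lemode}
For $a$ small and $|y-a|\leq a/2$, the following hold.

(i) $\gamma_n(y)\approx e^{-\lambda|y-a|}$.

(ii) If $l\neq n$, then $|\gamma_l(y)|\lesssim\lambda^2/d_l$. If moreover $|y-a|\geq1/\lambda$, then $|\gamma_l(y)|\leq\exp(-n^{1/20})$.

(iii) For all $l$ and $k$, $|\gamma_l^{(k)}(y)|\leq C_k(n+l)^{C_k}e^{-\lambda|y-a|}$.
\end{lemma}

\begin{proof}
(i) Let $\lambda_\pm=\lambda\pm1/a$. Since $\lambda a\to\infty$, (\ref{Q}) gives $\lambda_-^2\leq-Q_n\leq\lambda_+^2$. By the maximum principle, $\gamma_n$ lies between the solutions of the two Dirichlet problems $-\gamma''+\lambda_\pm^2\gamma=\zeta$. For $\nu=\lambda_\pm$ and $a/2\leq y\leq y'\leq3a/2$, their Green function is
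$$\frac{\sinh(\nu y)\sinh(\nu(2a-y'))}{\nu\sinh(2\nu a)}\approx\lambda^{-1}e^{-\lambda|y-y'|}.$$
It remains to note that $\zeta\geq0$ is supported in $|y-a|\leq1/\lambda$ and has integral $\approx\lambda$.

(ii) Define $\zeta_0=\zeta$ and $\zeta_{k+1}=-(\zeta_k/Q_l)''$. By (\ref{Q}) and Cauchy's inequalities, on $[0,2a]$,
$$|(1/Q_l)^{(k)}|\leq2\,k!\,a^{-k}/d_l\leq2\,k!\,\lambda^k/n,\qquad|Q_l'/Q_l|\lesssim1/a.$$
By Leibniz' rule, $\pm\zeta_k$ is a sum of at most $(k+1)^{2k}$ terms. Each is the product of one derivative of $\zeta$ and $k$ derivatives of $1/Q_l$, with orders adding up to $2k$, and so is bounded by $C^{k+1}((2k)!)^2\lambda^{2k+2}n^{-k}$. Let $N=\lceil n^{1/20}\rceil$. Since $\lambda^2\leq n^{1/5}$, we obtain for $k\leq N$
$$|\zeta_k|\leq C\lambda^2\big(C(k+1)^6\lambda^2/n\big)^k\leq C\lambda^2n^{-k/3}.$$
The function $\Gamma=-\sum_{k<N}\zeta_k/Q_l$ is thus $O(\lambda^2/d_l)$, and it vanishes for $|y-a|\geq1/\lambda$. The difference $R=\gamma_l-\Gamma$ solves $R''+Q_lR=-\zeta_N$ with the same boundary conditions as $\gamma_l$.

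If $l>n$, the maximum principle gives $|R|\leq2\|\zeta_N\|_{L^\infty}/d_l$. If $l<n$, Gronwall's lemma applied to $(R')^2+Q_lR^2$ gives $|R|\lesssim\|\zeta_N\|_{L^\infty}$, and $d_l\leq2n^2$. In both cases $|R|\leq Cn^2\lambda^2n^{-N/3}/d_l\leq e^{-N}/d_l$, which proves (ii).

(iii) The case $k=0$ follows from (i), (ii) and $\lambda a=(\log n)^3$. Equation (\ref{ode}) then gives the case $k=2$. The case $k=1$ follows by interpolation on intervals of length $1/\lambda$, and the others by differentiating (\ref{ode}).
\end{proof}

\subsection{The elementary solution}

Let $\Sigma=\{|z|\leq n^{-1/2},\ |y-a|\leq1/\lambda\}$.

\begin{prop}\label{propblock}
For $a$ small, there exist smooth functions $F$, $V$, $b$ on $S^2\times[a/2,3a/2]$ such that $V$ is real, $V$ and $b$ are supported in $\Sigma$, and
\begin{gather}
(\Delta+E-V+b)F=0,\qquad|V|\lesssim\lambda^2,\qquad\|b\|_{C^k}\leq C_kn^{C_k}\eta,\label{B1}\\
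|\nabla^kF|\leq C_kn^{C_k}e^{-\lambda|y-a|},\label{B2}\\
|F|+|\nabla F|\geq\eta^2e^{-\lambda|y-a|}\quad\text{if }|y-a|\geq1/\lambda.\label{B3}
\end{gather}
\end{prop}

\begin{proof}
Let $F^i=f^{-1}\sum_l\gamma_l(y)\Pi_lS^i(x)$ for $i=0,1$, and let $F=F^0+\eta F^1$, $S=S^0+\eta S^1$. By (\ref{rapid}) and Lemma \ref{lemode}(iii), the series converge in $C^\infty$, and $F^0$, $F^1$, $F$ satisfy (\ref{B2}). By (\ref{conj}) and (\ref{ode}),
$$(\Delta+E)F=-\zeta S/f.$$
If $|y-a|\geq1/\lambda$, Lemma \ref{lemode}(ii) gives $\|fF-\gamma_nY\|_{C^1(S^2)}\leq Cn^C\exp(-n^{1/20})$. This is negligible compared with $\eta n^{-1}e^{-\lambda a}$. So (\ref{B3}) follows from Lemmas \ref{lemY} and \ref{lemode}(i).

On $\Sigma$, we have $|\gamma_n\Pi_nS^0|=c_0\gamma_n|w|^n\geq c$. By (\ref{sogge}) and the Cauchy--Schwarz inequality,
$$\sum_{l\neq n}|\gamma_l\,\Pi_lS^0|\lesssim\lambda^2\Big(\sum_{l\neq n}\frac{1+l}{d_l^2}\Big)^{1/2}\|S^0\|\lesssim\lambda^2n^{-1/2}=o(1).$$
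Moreover $\eta F^1=o(1)$. Hence $|F^0|\geq c$ and $|F|\geq c$ near $\Sigma$. We may then define
$$V=-\frac{\zeta S^0}{fF^0},\qquad b=\frac{\zeta S}{fF}-\frac{\zeta S^0}{fF^0}=\eta\,\frac{\zeta\,(S^1F^0-S^0F^1)}{fFF^0},$$
extended by zero outside $\Sigma$. These are smooth functions satisfying (\ref{B1}). Both $S^0$ and $F^0$ are real multiples of $e^{in\theta}$, so $V$ is real.
\end{proof}

\section{Construction of the counterexamples}\label{seccex}

\subsection{Absorption of an error term}

As always in such constructions, an error cannot simply be divided by the approximate solution, since the latter has zeros. The term $b_2\overline u$ allows an explicit correction. Below, $\nabla$ is the gradient in space, the dot product is $\C$-bilinear and $|\nabla U|^2=\nabla U\cdot\nabla\overline U$.

\begin{lemma}\label{lemabs}
Let $U,G$ be smooth functions of time and space and $0<\varepsilon\leq1$. Assume that $D=\varepsilon^{-2}|U|^2+2|\nabla U|^2$ is positive on the support of $G$. Set $h=-G/D$ and $u=U(1+\overline Uh)$. Then
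$$L(u-U)+G=B_1U+B_2\overline U,$$
where
$$B_1=hL\overline U+2\nabla\overline U\cdot\nabla h+\overline ULh-\varepsilon^{-2}\overline Uh,\qquad B_2=hLU+2\nabla U\cdot\nabla h.$$
Moreover $|\overline Uh|\leq\varepsilon|G|D^{-1/2}$ on the support of $G$. If $|\overline Uh|\leq1/2$, then
\begin{equation}\label{abs}
L(u-U)+G=\frac{B_1}{1+\overline Uh}\,u+\frac{B_2}{1+U\overline h}\,\overline u.
\end{equation}
\end{lemma}

\begin{proof}
Leibniz' rule gives
$$L(U\overline Uh)=2h|\nabla U|^2+U\big(hL\overline U+2\nabla\overline U\cdot\nabla h+\overline ULh\big)+\overline U\big(hLU+2\nabla U\cdot\nabla h\big),$$
and $G+2h|\nabla U|^2=-\varepsilon^{-2}h|U|^2$. The bound follows from $|U|\leq\varepsilon D^{1/2}$.
\end{proof}

\subsection{Superposition of the layers}\label{secglue}

Let $a_j=e^{-\sqrt j}$ for $j\geq J$, with $J$ large. We add the index $j$ to the objects associated with $a=a_j$. Let $\ell_j=a_j-a_{j+1}\sim a_j/(2\sqrt j)$ and $\kappa_j=\lambda_j\ell_j$. For each of the sequences $\ell_j$, $\log n_j$, $\lambda_j$, $\kappa_j$, the ratio of two consecutive terms tends to $1$. Since $\log n_j\geq11\sqrt j$, we have $\kappa_j\geq(\log n_j)^2$. Hence
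\begin{equation}\label{negl}
(n_j/\eta_j)^Ce^{-\kappa_j/3}\longrightarrow0\quad\text{and}\quad n_j^C\eta_j\longrightarrow0\qquad\text{for every }C.
\end{equation}
Fix an even function $\chi\in C_0^\infty(]-4/5,4/5[)$ equal to $1$ near $[-3/4,3/4]$. We set
$$\chi_j=\chi\Big(\frac{y-a_j}{\ell_j}\Big),\qquad U_j=e^{-\kappa_j-iE_jt}F_j,\qquad A_j=e^{-\kappa_j-\lambda_j|y-a_j|},$$
$$U=\sum_{j\geq J}\chi_jU_j,\qquad V_0=\sum_{j\geq J}V_j,\qquad\widetilde b=\sum_{j\geq J}b_j.$$
Since $1/\lambda_j=o(\ell_j)$, we have $U=U_j$ near $\Sigma_j$. Therefore
$$(L-V_0+\widetilde b)U=G:=\sum_{j\geq J}[\Delta,\chi_j]U_j.$$
The error $G$ is supported in the zones $\mathcal Z_j^\pm=\{3/4\leq\pm(y-a_j)/\ell_j\leq4/5\}$. These are pairwise disjoint, and $V_0$ and $\widetilde b$ vanish there. We leave the top zone $\mathcal Z_J^+$ aside for the moment.

Consider any other zone $\mathcal Z_j^\pm$, and let $j'=j\mp1$. On this zone, $|y-a_{j'}|/\ell_{j'}$ lies between $1/5-o(1)$ and $1/4+o(1)$. It follows that
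$$U=U_{j'}+\chi_jU_j,\qquad A_j\leq e^{-\kappa_j/3}A_{j'}.$$
Let $\partial^k$ denote any derivative of order $k$ in time and space. From (\ref{B2}), (\ref{B3}) and (\ref{negl}), we get on the zone
$$|\partial^kU|\leq C_kn_j^{C_k}A_{j'},\qquad|\partial^kG|\leq C_kn_j^{C_k}e^{-\kappa_j/3}A_{j'},\qquad|U|+|\nabla U|\geq\eta_j^3A_{j'}.$$
We apply Lemma \ref{lemabs} there with $\varepsilon=1$. The quotient rule gives
$$|\partial^kh|\leq C_k(n_j/\eta_j)^{C_k}e^{-\kappa_j/3}A_{j'}^{-1}.$$
Each term of $\overline Uh$, $B_1$ and $B_2$ is the product of a derivative of $h$ and a derivative of $U$ or $\overline U$, so the factors $A_{j'}$ cancel. By (\ref{negl}), these three functions tend to $0$ in every $C^k$ norm as $j\to\infty$, uniformly in $t\in\R$. For $J$ large, (\ref{abs}) applies. The functions
$$u=U(1+\overline Uh),\qquad b_1=\widetilde b-\frac{B_1}{1+\overline Uh},\qquad b_2=-\frac{B_2}{1+U\overline h}$$
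then solve the equation in (\ref{cex}) for $0<y<a_J+3\ell_J/4$.

By (\ref{B1}), (\ref{B2}) and (\ref{negl}), all derivatives of $u,b_1,b_2$ tend uniformly to $0$ as $y\to0^+$. Their extensions by zero to $y\leq0$ are thus smooth, and so is that of $V_0u$; the equation holds across $y=0$. Any given $C^k$ norm of $b_1$, $b_2$ tends to $0$ as $J\to\infty$. Finally $u=U_J$ for $|y-a_J|\leq\ell_J/6$, so $u(t)\not\equiv0$ for all $t$ by (\ref{B3}).

\subsection{$M=S^2\times S^1$: proof of Theorem \ref{thmS}(ii)}

The reflection $y\mapsto2a_J-y$ is an isometry. To the sums defining $U$, $V_0$ and $\widetilde b$, we add the reflections of all the terms with $j>J$. The cutoff $\chi_J$ and the bounds (\ref{B2}), (\ref{B3}) for $F_J$ are invariant under the reflection. Every zone, including $\mathcal Z_J^+$, is now of the type treated above. We obtain a solution of the equation supported in $\{0\leq y\leq2a_J\}$. For $J$ large, a translate of this slab is disjoint from $\omega$.

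On $\Sigma_j$, we have $\lambda_j\leq(\log n_j)^4$ and $n_j\leq x_3^{-2}$. The sets $\Sigma_j$ are disjoint, so (\ref{B1}) gives $|V_0|\leq C(\log(2/|x_3|))^8$ with $C$ independent of $J$. In particular $\|V_0\|_{L^p}\leq C_pa_J^{1/p}$, which tends to $0$ as $J\to\infty$. \hfill$\square$

\begin{remark}
The function $u$ also solves the $\C$-linear equation $Lu-V_0u+\beta u=0$, where $\beta=b_1+b_2\overline u/u$ (and $\beta=0$ where $u=0$) is small in $L^\infty$. If $Lv-V_0v+\overline\beta v=\mathbf 1_\omega g$, then $\int_Mv\overline u$ does not depend on time. This equation is therefore not approximately controllable in $L^2$ from $\omega$, in any time.
\end{remark}

\subsection{$M=M_m$: the case $m>8p-6$ of Theorem \ref{thmM}}

The volume of $\Sigma_j$ is $O(\lambda_j^{-1}n_j^{-1/2})$, and $\log n_j\approx\sqrt j$. Hence
$$\int_M|V_0|^p\lesssim\sum_j\lambda_j^{2p-1}n_j^{-1/2}\lesssim\sum_jj^{3p}\,e^{-\frac{m+6-8p}4\sqrt j}<\infty.$$
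It remains to extend the solution to the cap $\mathcal C=\{y>y_*\}$, where $y_*=a_J+\ell_J/2$. Choose $\phi\in C^\infty(M)$ positive on $\mathcal C$ and zero elsewhere. By Sard's theorem, the map $\chi_JF_J/\phi:\mathcal C\to\C$ has a regular value $\nu$. Then $\widetilde F=\chi_JF_J-\nu\phi$ and $\nabla\widetilde F$ have no common zero in $\mathcal C$. They have none on $\partial\mathcal C$ either, by (\ref{B3}).

On $\mathcal C$, we redefine $U=e^{-\kappa_J-iE_Jt}\widetilde F$ and $G=LU$. This error extends smoothly by zero across $\partial\mathcal C$, since $LU_J=0$ near $\partial\mathcal C$. It is bounded, and $|U|+|\nabla U|$ is bounded from below on $\R\times\overline{\mathcal C}$. For $\varepsilon$ small, Lemma \ref{lemabs} gives $|\overline Uh|\leq1/2$, and (\ref{abs}) defines $u,b_1,b_2$ on the cap as before. All their derivatives are bounded, because they are periodic in time there. This proves (\ref{cex}). Since $|b_1-V_0|+|b_2|\leq|V_0|+C$, property $(U_p^*)$ fails. \hfill$\square$

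\section{Carleman estimates}\label{seccarl}

\subsection{The $L^2$ estimate}

Let $\mathcal N$ be $S^2$ or $\T^2$, with variable $x$. Let $W$ be smooth near $[0,\delta_0]$, and positive and nondecreasing on this interval, with $\delta_0\leq1$. For $\lambda>0$, we set
$$P=i\partial_t+\partial_y^2+W(y)\Delta_{\mathcal N},\qquad P_\lambda=e^{-\lambda y}Pe^{\lambda y}=P+\lambda^2+2\lambda\partial_y.$$
Norms are taken for the product measure.

\begin{lemma}\label{lemL2}
If $0<\delta\leq\delta_0$ and $v\in C_0^\infty(\R\times\mathcal N\times]0,\delta[)$, then $\|(P+\lambda^2)v\|\leq\|P_\lambda v\|$ and
\begin{equation}\label{CL2}
\|v\|\leq\frac\delta{2\lambda}\|P_\lambda v\|.
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $2\Re((P+\lambda^2)v,\partial_yv)=\int W'|\nabla_xv|^2\geq0$. Hence $\|P_\lambda v\|^2\geq\|(P+\lambda^2)v\|^2+4\lambda^2\|\partial_yv\|^2$. We conclude with $\|v\|\leq\delta\|\partial_yv\|$.
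\end{proof}

\subsection{Degeneracy of finite order}

The use of (\ref{sogge}) in Carleman estimates goes back to D.~Jerison \cite{J}. Here the estimate has to be uniform in the time frequency $E$.

\begin{prop}\label{propLr}
Let $\mathcal N=S^2$, $W(0)=1$ and $W'\approx y^{m-1}$ on $[0,\delta_0]$. Let $3\leq p<\infty$, $2\leq m\leq8p-6$ and $1/r=1/2-1/p$. There exists $C_0$ such that for all $E\in\R$ and $v\in C_0^\infty(S^2\times]0,\delta_0[)$,
$$\|v\|_{L^r}\leq C_0\|H\|,\qquad\text{where }H=(\partial_y^2+W\Delta_{S^2}+E)v.$$
Consequently, for all $\lambda>0$ and $v\in C_0^\infty(\R\times S^2\times]0,\delta_0[)$,
\begin{equation}\label{CLr}
\|v\|_{L^r_{x,y}L^2_t}\leq C_0\|P_\lambda v\|.
\end{equation}
\end{prop}

\begin{proof}
Estimate (\ref{CLr}) follows from the first one by Plancherel's theorem in $t$, Minkowski's inequality ($r\geq2$) and Lemma \ref{lemL2}. We prove the first one.

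\emph{Step 1: a weighted estimate.} Integration by parts gives
$$\Re\Big(H,\frac2y\partial_yv-\frac v{y^2}\Big)=2\|y^{-1}\partial_yv\|^2-3\|y^{-2}v\|^2+\int\frac{W'}y|\nabla_xv|^2.$$
Together with Hardy's inequality $\|y^{-2}v\|\leq\frac23\|y^{-1}\partial_yv\|$, this yields
\begin{equation}\label{hardy}
\|y^{-1}\partial_yv\|+\|y^{-2}v\|+\|y^{m/2-1}\nabla_xv\|\lesssim\|H\|.
\end{equation}
Write $v=\sum_\rho v^\rho$ with a smooth dyadic partition of unity in $y$, and let $H^\rho$ be associated with $v^\rho$. The commutators are controlled by (\ref{hardy}), so that $\sum\|H^\rho\|^2\lesssim\|H\|^2$. The supports have bounded overlap, so $\|v\|_{L^r}^2\lesssim\sum\|v^\rho\|^2_{L^r}$. We may therefore assume that $v$ is supported in $\rho/2\leq y\leq2\rho$, with $\rho\lesssim1$.

\emph{Step 2: one harmonic.} Let $v_l=\Pi_lv$, $H_l=\Pi_lH$ and
$$\Xi_l^2=\rho^{-2}+\mu_l\rho^m+|E-\mu_l|.$$
We claim that
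\begin{equation}\label{mode}
\|\partial_yv_l\|+\Xi_l\|v_l\|\lesssim\rho\|H_l\|.
\end{equation}
Apart from the term $|E-\mu_l|$, this is (\ref{hardy}) applied to $v_l$. For that term, we use
$$(E-\mu_l)\|v_l\|^2=\|\partial_yv_l\|^2+\mu_l\int(W-1)|v_l|^2+(H_l,v_l),$$
where each term on the right is $O(\rho^2\|H_l\|^2)$.

\emph{Step 3: summation.} By (\ref{mode}) and orthogonality, the sum of the $v_l$ with $\mu_l\leq2\Xi_l^2$ has $H^1$ norm $O(\|H\|)$. Since $r\leq6$, it is handled by the Sobolev embedding.

If other indices $l$ exist, they satisfy $|E-\mu_l|<\mu_l/2$. Then $E>0$ and $l\approx K:=\sqrt E\gtrsim1$. For $\Xi$ dyadic, let $\mathcal A_\Xi$ be the set of these $l$ such that $\Xi\leq\Xi_l<2\Xi$, and let $v_\Xi=\sum_{l\in\mathcal A_\Xi}v_l$. If $\mathcal A_\Xi$ is not empty, then
$$\rho^{-1}\lesssim\Xi\lesssim K,\qquad K\lesssim\Xi\rho^{-m/2},\qquad\#\mathcal A_\Xi\lesssim1+\Xi^2/K.$$
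By (\ref{sogge}) and the Cauchy--Schwarz inequality, for each $y$,
$$\|v_\Xi(\cdot,y)\|_{L^6(S^2)}\lesssim(K^{1/6}+\Xi K^{-1/3})\|v_\Xi(\cdot,y)\|_{L^2(S^2)}.$$
By H\"older's inequality, the same holds in $L^r(S^2)$ with the factor raised to the power $3/p$. On the other hand, the Gagliardo--Nirenberg inequality in $y$ and (\ref{mode}) give
$$\|v_\Xi\|_{L^r_yL^2_x}\lesssim\|v_\Xi\|^{1-1/p}\|\partial_yv_\Xi\|^{1/p}\lesssim\rho\,\Xi^{1/p-1}\|H\|.$$
Therefore
\begin{align*}
\|v_\Xi\|_{L^r}&\lesssim\big(K^{\frac1{2p}}+\Xi^{\frac3p}K^{-\frac1p}\big)\rho\,\Xi^{\frac1p-1}\|H\|\\
&\lesssim\Big[\rho^{\frac{8p-6-m}{4p}}(\rho\Xi)^{\frac3{2p}-1}+\rho\,\Xi^{\frac3p-1}(\Xi/K)^{\frac1p}\Big]\|H\|.
\end{align*}
Since $p\geq3$ and $m\leq8p-6$, the sum of the brackets over the dyadic $\Xi$ with $\rho^{-1}\lesssim\Xi\lesssim K$ is bounded.
\end{proof}

\begin{remark}\label{remdens}
Estimates (\ref{CL2}) and (\ref{CLr}) remain true if $v\in L^2(\R,H^1)$ has compact support in $\R\times\mathcal N\times[0,\delta[$ and $P_\lambda v$, computed across $y=0$, belongs to $L^2$. Indeed, mollification in $t$ and spectral truncation in $x$ commute with $P_\lambda$ and reduce the matter to $v\in H^2$. Such a $v$ is a limit in $H^2$ of test functions supported in $0<y<\delta$.
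\end{remark}

\subsection{The flat torus}

We now take $\mathcal N=\T^2$ and $W=1$. For $K\geq2$, let $\Pi$ be the projector on the frequencies in $x$ that lie in $[-K,K]^2$. We use the following theorem of S.~Herr and B.~Kwak \cite[Theorem 1.1]{HK}:
\begin{equation}\label{HK}
\|e^{it\Delta}\Pi\varphi\|_{L^4([0,2\pi]\times\T^2)}\lesssim(\log K)^{1/4}\|\varphi\|_{L^2(\T^2)}.
\end{equation}
We expand functions on $\R\times\T^2\times]0,\delta[$ as $\varphi=\sum_\xi\varphi_\xi(t,x)e_\xi(y)$, in the orthonormal basis
$$e_\xi=\delta^{-1/2}e^{i\xi y},\qquad\xi\in\frac\pi\delta(2\Z+1).$$
Let $T_\xi=A_\xi+2i\lambda\xi$, where $A_\xi=i\partial_t+\Delta_{\T^2}-\xi^2+\lambda^2$ is self-adjoint on $L^2(\R\times\T^2)$. Let $X$ be the space of functions $\varphi=\Pi\varphi$ for which
$$\|\varphi\|_X^2=\sum_\xi\big\||T_\xi|^{1/2}\varphi_\xi\big\|^2<\infty.$$
The shifted lattice and this type of norm are borrowed from the elliptic theory, see P.~H\"ahner \cite{Ha} and B.~Haberman and D.~Tataru \cite{HT}.

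\begin{prop}\label{propT}
There is an absolute constant $C_1$ such that for $0<\delta\leq1\leq\lambda$ and $\varphi\in X$,
\begin{equation}\label{emb}
\|\varphi\|\leq(\delta/\lambda)^{1/2}\|\varphi\|_X,\qquad\|\varphi\|_{L^2_tL^4_{x,y}}\leq C_1\Big(\frac{\log K}\lambda\Big)^{1/4}\|\varphi\|_X.
\end{equation}
If $v\in L^2(\R\times\T^2\times\R)$ is supported in $0\leq y\leq3\delta/4$ and $P_\lambda v=F_1+F_2$ with $F_1\in L^2_tL^{4/3}_{x,y}$ and $F_2\in L^2$, then $\Pi v\in X$ and
\begin{equation}\label{CT}
\|\Pi v\|_X\leq C_1\Big(\frac{\log K}\lambda\Big)^{1/4}\|F_1\|_{L^2_tL^{4/3}_{x,y}}+(\delta/\lambda)^{1/2}\|F_2\|.
\end{equation}
\end{prop}

\begin{proof}
The first inequality follows from $|T_\xi|\geq2\lambda|\xi|\geq\lambda/\delta$.

Let $g=\Pi g$ be a function of $(t,x)$ in the domain of $A_\xi$, and let $\mathcal I$ be a time interval of length $1/D\leq1$. We write Duhamel's formula from a time of $\mathcal I$ where $\|g(t)\|$ is minimal. Then (\ref{HK}) and H\"older's inequality in time give
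$$\|g\|_{L^2(\mathcal I,L^4)}\lesssim(\log K)^{1/4}D^{-1/4}\big(D^{1/2}\|g\|_{L^2(\mathcal I,L^2)}+D^{-1/2}\|A_\xi g\|_{L^2(\mathcal I,L^2)}\big).$$
By summing squares, the same holds with $\R$ in place of $\mathcal I$. We apply this to the spectral localization $g$ of $\varphi_\xi$ to $D\leq|T_\xi|<2D$, for $D=2^k\lambda|\xi|$, $k\geq1$. The right hand side is then $O((\log K/D)^{1/4}\||T_\xi|^{1/2}\varphi_\xi\|)$. Summing over $k$, we get
$$\|\varphi_\xi\|_{L^2_tL^4_x}\lesssim\Big(\frac{\log K}{\lambda|\xi|}\Big)^{1/4}\big\||T_\xi|^{1/2}\varphi_\xi\big\|.$$
The Sobolev inequality $\|\sum c_\xi e_\xi\|^2_{L^4(0,\delta)}\lesssim\sum|\xi|^{1/2}|c_\xi|^2$ is uniform in $\delta$, by scaling. With Minkowski's inequality, it gives $\|\varphi\|^2_{L^2_tL^4_{x,y}}\lesssim\sum|\xi|^{1/2}\|\varphi_\xi\|^2_{L^2_tL^4_x}$. This completes the proof of (\ref{emb}).

Testing the equation for $v$ against $e^{-i\xi y}$ gives $T_\xi\Pi v_\xi=\Pi(F_1+F_2)_\xi$, which belongs to $L^2$. Define $\varphi$ by $\varphi_\xi=T_\xi|T_\xi|^{-1}\Pi v_\xi$ for $|\xi|\leq R$, and $\varphi_\xi=0$ otherwise. Then
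$$(F_1+F_2,\varphi)=\sum_{|\xi|\leq R}\big\||T_\xi|^{1/2}\Pi v_\xi\big\|^2=\|\varphi\|_X^2.$$
We bound the left hand side by (\ref{emb}) and let $R\to\infty$ to obtain (\ref{CT}).
\end{proof}

\section{Application to uniqueness}\label{secuniq}

\subsection{Localization}

Let $u$ solve (\ref{sys}), and suppose that it vanishes for $t$ in an open interval $\mathcal J$ and for small $y<0$. Define $q=fu$ for $0<y<\delta$ and $q=0$ for $y\leq0$, where $f=1$ on the product manifolds. By (\ref{conj}),
$$|Pq|\leq V|q|\ \text{ on }\mathcal J\times\mathcal N\times\{y<\delta\},\qquad\text{for any }V\geq|b_1|+|b_2|+|f''/f|.$$
Let $\mathcal J'$ be obtained by removing an interval of length $3\delta^2$ at each end of $\mathcal J$. Choose a smooth function $\psi(t)\geq0$ with $\psi=0$ on $\mathcal J'$, $\psi\geq\delta$ near the ends of $\mathcal J$ and $|\psi'|\leq1/(2\delta)$. Choose a smooth function $0\leq\vartheta\leq1$, equal to $1$ on $]-\infty,\delta/2]$ and to $0$ on $[3\delta/4,\infty[$. With $s=y+\psi(t)$, we set
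$$v=e^{-\lambda s}\vartheta(s)\,q.$$
This function has compact support in $\mathcal J\times\mathcal N\times[0,3\delta/4]$, and
$$P_\lambda v=e^{-\lambda s}\vartheta(s)Pq-i\lambda\psi'v+e^{-\lambda s}[P,\vartheta(s)]q.$$
The commutator term $[P,\vartheta(s)]q$ belongs to $L^2$ and is supported in $s\geq\delta/2$. Thus
\begin{equation}\label{loc}
P_\lambda v=F_1+F_2,\qquad|F_1|\leq V|v|,\qquad\|F_2\|\leq\frac\lambda{2\delta}\|v\|+Ce^{-\lambda\delta/2}.
\end{equation}
From now on, $C$ may depend on $u$, $V$ and $\delta$, but not on $\lambda$. In each geometry we will prove that, for every small enough $\delta$ and all large $\lambda$,
\begin{equation}\label{goal}
\|v\|\leq Ce^{-\lambda\delta/2}.
\end{equation}
Letting $\lambda\to\infty$, we deduce that $q=0$ where $s<\delta/2$, and so $u=0$ for $t\in\mathcal J'$ and $0\leq y<\delta/2$.

On $\mathcal N\times S^1$, the smallness condition on $\delta$ will not depend on $\mathcal J$ or on the origin of $y$. The argument can then be repeated. After $O(1/\delta)$ steps we have gone around the circle, and the time interval has been shortened by $O(\delta)$. Since $\delta$ is arbitrarily small, $u=0$.

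\subsection{$M=S^2\times S^1$: proof of Theorem \ref{thmS}(i)}

By (\ref{CL2}), Remark \ref{remdens} and (\ref{loc}),
$$\|v\|\leq\Big(\frac{\delta\|V\|_{L^\infty}}{2\lambda}+\frac14\Big)\|v\|+Ce^{-\lambda\delta/2}.$$
This gives (\ref{goal}) for $\lambda$ large. \hfill$\square$

\subsection{$M=\T^3$: proof of Theorem \ref{thmT}}

We choose $K=e^{2\lambda\delta}$. The logarithmic loss in (\ref{HK}) then becomes the small factor $\epsilon:=C_1(\log K/\lambda)^{1/4}=C_1(2\delta)^{1/4}$. The frequencies above $K$ are controlled by the regularity of $u$. Indeed, $\Pi$ commutes with $e^{-\lambda s}\vartheta(s)$, which is at most $1$ for $y\geq0$, and $H^{3/4}(\T^3)\subset L^4(\T^3)$. Hence
$$\|(1-\Pi)v\|+\|(1-\Pi)v\|_{L^2_tL^4_{x,y}}\lesssim K^{-1/4}\|u\|_{L^2([0,T],H^1)}\leq Ce^{-\lambda\delta/2}.$$
By H\"older's inequality, $\|F_1\|_{L^2L^{4/3}}\leq\|V\|_{L^\infty L^2}\|v\|_{L^2L^4}<\infty$. Combining (\ref{loc}) with Proposition \ref{propT}, we obtain
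$$\|\Pi v\|_X\leq\Big(\epsilon^2\|V\|_{L^\infty L^2}+\frac12\Big)\|\Pi v\|_X+C\lambda^{1/2}e^{-\lambda\delta/2}.$$
For $\delta$ small in terms of $\|V\|_{L^\infty([0,T],L^2(\T^3))}$, the first term on the right is absorbed. The first inequality of (\ref{emb}) then gives (\ref{goal}). \hfill$\square$

\subsection{$M=M_m$: the case $m\leq8p-6$ of Theorem \ref{thmM}}

Here we can take $V\in L^p$ independent of time. Since $p\geq3$ and $H^1\subset L^6$, we have $P_\lambda v\in L^2$. By (\ref{Wm}), Proposition \ref{propLr} applies. H\"older's inequality, (\ref{CLr}), (\ref{CL2}), Remark \ref{remdens} and (\ref{loc}) give
$$\|P_\lambda v\|\leq\Big(C_0\|V\|_{L^p(\{0<y<\delta\})}+\frac14\Big)\|P_\lambda v\|+Ce^{-\lambda\delta/2}.$$
For $\delta$ small, the first term on the right is absorbed, and (\ref{goal}) follows from (\ref{CL2}). So, for $t\in\mathcal J'$, $u(t)$ is supported in a fixed compact subset of $\Omega=\{X_4>0\}$.

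We conclude with the following result \cite[Appendix B.3]{L}. Let $\Omega$ be a Riemannian manifold of dimension $3$ and $\omega'\subset\Omega$ an open set. Let $\Psi\in C^4(\Omega)$ satisfy $\Psi\geq\frac23\|\Psi\|_{L^\infty}$. Assume that, outside $\omega'$, $\nabla\Psi\neq0$ and $\mathrm{Hess}\,\Psi+d\Psi\otimes d\Psi$ is positive definite. Then any solution in $L^\infty(\mathcal J',H^1)$ of the equation in (\ref{sys}), with potentials in $L^\infty L^3$ and support in a fixed compact subset of $\Omega$, vanishes wherever $\Psi>\sup_{\omega'}\Psi$.

We take $\Psi=4-X_4$. Let $\Phi=X_1^2+X_2^2+X_3^2+X_4^m$. Along a nonconstant geodesic $X(\tau)$ of $\Omega$, the acceleration is normal to $M_m$, and so
$$\frac{d^2}{d\tau^2}\Psi(X(\tau))=mX_4^{m-1}\,\frac{D^2\Phi(\dot X,\dot X)}{|\nabla\Phi|^2}>0.$$
The only critical point of $\Psi$ in $\Omega$ is the pole $X_4=1$, where $\Psi$ is minimal. Taking for $\omega'$ smaller and smaller caps around the pole, we get $u=0$ on $\mathcal J'\times M$. As $\delta$ is arbitrarily small, $u=0$ on $[0,T]\times M$. \hfill$\square$

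\begin{remark}\label{remUp}
On $M_m$, property $(U_p)$ holds if $p\geq3$ and $p>(m+3)/2$. To see this, let $N(v)$ be the left hand side of (\ref{hardy}). If $v$ is supported in $y\approx\rho$, then $\|v\|\lesssim\rho^2N(v)$, and the anisotropic Sobolev inequality gives
$$\|v\|_{L^6}\lesssim\|\partial_yv\|^{1/3}(\|\nabla_xv\|+\|v\|)^{2/3}\lesssim\rho^{1-m/3}N(v).$$
Hence $\|v\|_{L^r}\lesssim\rho^{2-(m+3)/p}N(v)$. We sum over the dyadic $\rho\lesssim\delta$ at each fixed time. Then (\ref{hardy}), Plancherel's theorem and Lemma \ref{lemL2} give $\|v\|_{L^2_tL^r_{x,y}}\lesssim\delta^{2-(m+3)/p}\|P_\lambda v\|$, with a constant independent of $\delta$. For $\delta$ small this absorbs any $V\in L^\infty L^p$, and the rest of the proof is unchanged.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BGT} N. Burq, P. G\'erard and N. Tzvetkov. An instability property of the nonlinear Schr\"odinger equation on $S^d$. \emph{Math. Res. Lett.} 9 (2002).
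\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau. Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \emph{Math. Z.} 254 (2006).
\bibitem{FLL1} S. Filippas, C. Laurent and M. L\'eautaud. Unique continuation for Schr\"odinger operators with partially Gevrey coefficients. arXiv:2401.14820.
\bibitem{FLL2} S. Filippas, C. Laurent and M. L\'eautaud. Invisible solutions for Schr\"odinger and wave equations II. Geometric control. arXiv:2612.30996.
\bibitem{HT} B. Haberman and D. Tataru. Uniqueness in Calder\'on's problem with Lipschitz conductivities. \emph{Duke Math. J.} 162 (2013).
\bibitem{Ha} P. H\"ahner. A periodic Faddeev-type solution operator. \emph{J. Differential Equations} 128 (1996).
\bibitem{HK} S. Herr and B. Kwak. Strichartz estimates and global well-posedness of the cubic NLS on $\T^2$. \emph{Forum Math. Pi} 12 (2024). arXiv:2309.14275.
\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
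\bibitem{IK} A. Ionescu and C. Kenig. $L^p$ Carleman inequalities and uniqueness of solutions of nonlinear Schr\"odinger equations. \emph{Acta Math.} 193 (2004).
\bibitem{J} D. Jerison. Carleman inequalities for the Dirac and Laplace operators and unique continuation. \emph{Adv. Math.} 62 (1986).
\bibitem{KS} C. Kenig and C. Sogge. A note on unique continuation for Schr\"odinger's operator. \emph{Proc. Amer. Math. Soc.} 103 (1988).
\bibitem{KT} H. Koch and D. Tataru. Sharp counterexamples in unique continuation for second order elliptic equations. \emph{J. Reine Angew. Math.} 542 (2002).
\bibitem{LZ} R. Lascar and C. Zuily. Unicit\'e et non unicit\'e du probl\`eme de Cauchy pour une classe d'op\'erateurs diff\'erentiels \`a caract\'eristiques doubles. \emph{Duke Math. J.} 49 (1982).
\bibitem{L} C. Laurent. Global controllability and stabilization for the nonlinear Schr\"odinger equation on some compact manifolds of dimension 3. \emph{SIAM J. Math. Anal.} 42 (2010). We use the numbering of arXiv:0903.1737.
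\bibitem{Lo} C. Loyola. Unique continuation and stabilization for nonlinear Schr\"odinger equations under the Geometric Control Condition. arXiv:2510.14632.
\bibitem{MOR} A. Mercado, A. Osses and L. Rosier. Inverse problems for the Schr\"odinger equation via Carleman inequalities with degenerate weights. \emph{Inverse Problems} 24 (2008).
\bibitem{Pl} A. Pli\'s. A smooth linear elliptic differential equation without any solution in a sphere. \emph{Comm. Pure Appl. Math.} 14 (1961).
\bibitem{So} C. Sogge. Oscillatory integrals and spherical harmonics. \emph{Duke Math. J.} 53 (1986).
\end{thebibliography}
\end{document}
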